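# The Capacity Ceiling of Dense Associative Memories with Factorized Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense associative memory with softmax attention stores $P=e^{\alpha N}$ random patterns on $N$ neurons. Lucibello and Mézard found that the critical load grows without bound with the interaction strength $\lambda$ for spherical patterns, but stops at $1/2$ for Gaussian ones. We ask how far it can be pushed by choosing the law of i.i.d. pattern components. We allow a vanishing retrieval error per neuron, and consider sub-Gaussian laws under a non-degeneracy condition that holds for every non-constant bounded law. We prove that none of them exceeds the load $\log 2+1/e$. Among sign-symmetric laws we find the exact optimum at every $\lambda$. For the retrieval of a typical pattern it is ternary, and the ceiling is $2/e$. For the retrieval of all patterns it is binary, and the ceiling is $\log 2$. For one-step retrieval from a cue with Gaussian noise it is always ternary or binary, and it is binary once the cue is at least $24.7^\circ$ from the pattern. Without sign symmetry the ceiling is at least $\log(1+e^{1/e})$, and its exact value is left open.

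## I. Introduction

The capacity of an associative memory depends on its interactions and on the statistics of what it stores. Hopfield's pairwise network holds a number of patterns proportional to the number $N$ of neurons [1]. Higher-order interactions make this number polynomial [2], and exponential ones make it exponential [3,4]. In the dense associative memory (DAM) of Ref. [4], patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^P\in\mathbb R^N$ define the energy

$$E(\mathbf x)=-\frac1\lambda\log\sum_{\mu=1}^Pe^{\lambda\mathbf x\cdot\boldsymbol\xi^\mu}+\frac12\|\mathbf x\|^2 .$$

A unit gradient step is an attention layer:

$$\mathbf x_{n+1}=T(\mathbf x_n),\qquad T(\mathbf x)=\sum_\mu a^\mu(\mathbf x)\,\boldsymbol\xi^\mu,\qquad a^\mu(\mathbf x)\propto e^{\lambda\mathbf x\cdot\boldsymbol\xi^\mu},\quad \sum_\mu a^\mu=1. \tag{1}$$

Lucibello and Mézard [5] analyzed this model at $P=e^{\alpha N}$ through a Random Energy Model (REM) [6]. They distinguished the threshold $\alpha_1(\lambda)$ for a typical pattern from the threshold $\alpha_c(\lambda)$ for all patterns. Their two examples behave very differently. For spherical patterns, $\alpha_1\sim\frac12\log\lambda$ diverges. For Gaussian patterns, $\alpha_1$ saturates at $1/2$. This raises a design question: is saturation unavoidable when the components are independent, and which law of the components stores the most?

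Later work has extended the computation to further given ensembles, including binary and hidden-manifold patterns [7], and to finite temperature [8,9]. Designed spherical codes are studied in Ref. [10], and the benefit of sparse patterns is well known for other interactions [11,12]. We are not aware of a result that optimizes the thresholds of Ref. [5] over the law of the components, or bounds them uniformly in that law.

We take $P=\lceil e^{\alpha N}\rceil$ and draw all components $\xi_i^\mu$ independently from a law $Q$ that does not depend on $N$. Let $y,y'$ be independent draws from $Q$, and set $\Lambda(u)=\log\mathbb E e^{uy}$. We call $Q$ *admissible* if:

1. $\mathbb Ey^2=1$ and $Q$ is not a point mass;
2. $\mathbb Ee^{\gamma y^2}<\infty$ for some $\gamma>0$;
3. $\Lambda'(\lambda x)\ne x$ for some $x$ in the support of $Q$.

The last condition excludes a degenerate case, in which the ensemble-averaged update fixes every possible pattern, stored or not. It holds for all bounded laws satisfying condition 1, since $\Lambda'(\lambda x)<x$ at the top of the support. It holds for the Gaussian law unless $\lambda=1$. We call $Q$ *symmetric* if $y$ and $-y$ have the same law.

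As in Ref. [5], retrieval means asymptotically perfect retrieval. A pattern is *$\epsilon$-retrieved* if the trajectory started on it satisfies $\limsup_n\|\mathbf x_n-\boldsymbol\xi^\mu\|\le\epsilon\sqrt N$. The threshold $\alpha_1$ is the supremum of the loads at which, for every $\epsilon>0$, the pattern $\boldsymbol\xi^1$ is $\epsilon$-retrieved with probability tending to one (w.h.p.). The threshold $\alpha_c$ is defined in the same way for all patterns simultaneously.

We first optimize $\alpha_1$, $\alpha_c$ and the one-step basins over symmetric laws, and then drop the symmetry. The proofs are in the Appendices.

## II. Retrieval of a typical pattern

Following Ref. [5], we compare the signal $\mathbf x\cdot\boldsymbol\xi^1/N$ with the noise

$$\Phi(\mathbf x)=\frac1{\lambda N}\log\sum_{\mu\ge2}e^{\lambda\mathbf x\cdot\boldsymbol\xi^\mu}.$$

**Proposition 1.** *For admissible $Q$,*

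$$\alpha_1(\lambda)=\max_{0\le t\le\lambda}\big[t-\mathbb E\Lambda(ty)\big]. \tag{2}$$

*Below this load, w.h.p. a ball of radius proportional to $\sqrt N$ around $\boldsymbol\xi^1$ is mapped exponentially close to $\boldsymbol\xi^1$ in one step. Above it, w.h.p. there is such a ball in which no trajectory can remain.*

We claim no novelty for the formula. It is the REM criterion of Refs. [5,7]. It is also the generalized mutual information [13,14] of a decoder that maximizes the inner product, with its parameter restricted to $t\le\lambda$. Appendix A proves that it is the threshold of the dynamics (1).

Our problem is to maximize Eq. (2) over $Q$. The law enters twice, as the law of the target and, inside $\Lambda$, as the law of its competitors. Large components make the target easier to recognize, but they also make the competitors more dangerous.

The balance is struck by the ternary laws $Q_p$, for which $y=0$ with probability $1-p$ and $y=\pm p^{-1/2}$ with probability $p/2$ each. The binary law is $Q_1$. Define

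$$\alpha_{\rm bin}(\lambda)=\lambda-\log\cosh\lambda,\qquad \alpha_{\rm ter}(\lambda)=\max_{1/2\le p\le1}\Big[\lambda-p\log\Big(1-p+p\cosh\frac\lambda p\Big)\Big]. \tag{3}$$

**Theorem 2.** *For every $\lambda>0$ and every symmetric admissible $Q$,*

$$\alpha_1(\lambda)\le\alpha_{\rm ter}(\lambda)<2/e .$$

*The first inequality is an equality exactly when $Q=Q_p$ for a maximizer $p$ in Eq. (3). The maximizers lie in $(1/2,1)$, so $\alpha_{\rm ter}>\alpha_{\rm bin}$. They tend to $2/3$ as $\lambda\to0$ and to $2/e$ as $\lambda\to\infty$, and in the latter limit $\alpha_{\rm ter}\to2/e$.*

The value $2/e$ has a simple interpretation. A ternary competitor can tie with $\boldsymbol\xi^1$ only by copying its $pN$ nonzero components, which has probability $(p/2)^{pN}$. The rate $p\log(2/p)$ is largest at $p=2/e$. The theorem says that no richer symmetric alphabet, discrete or continuous, does better.

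The proof, in Appendix B, shows that the kurtosis $\mathbb Ey^4$ decides the matter. A symmetric law with kurtosis at most 2 does no better than the ternary law with the same kurtosis. A symmetric law with kurtosis at least 2 does no better than the binary law.

We replace $Q$ by a ternary law in each of its two roles in turn. The first replacement is a classical extremal property of Gauss quadrature [15], which has also been used to design constellations [17]. The second rests on a product formula of Lee–Yang type [16], valid when $p\ge1/2$.

## III. Retrieval of all patterns

When every pattern must be retrieved, the optimum changes.

**Theorem 3.** *For every $\lambda>0$ and every symmetric admissible $Q$,*

$$\alpha_c(\lambda)\le\alpha_{\rm bin}(\lambda)<\log2 .$$

*The first inequality is an equality exactly when $Q$ is binary.*

Thus, at every $\lambda$, the two thresholds of Ref. [5] are maximized by different ensembles. Silent neurons help the typical pattern, but they make the norm fluctuate, and some rare patterns then fail early. The core of the proof (Appendix C) is the inequality

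$$\mathbb E\,e^{t(yy'-y^2)}\ \ge\ \tfrac12\big(1+e^{-2t}\big),\qquad t>0. \tag{4}$$

It holds for all symmetric laws of unit variance, and is an equality only for the binary one.

The binary ceiling $\log2$ is twice the load at which exact recovery is proved for binary neurons in Ref. [3]. Above $\frac12\log2$ some patterns have near copies, and a vanishing error per neuron tolerates them.

## IV. Basins of attraction

Consider the cue $\mathbf x_0=\cos\theta\,\boldsymbol\xi^1+\sin\theta\,\mathbf z$, where $\mathbf z$ is an independent standard Gaussian vector and $0\le\theta<90^\circ$. Asymptotically it has norm $\sqrt N$ and makes an angle $\theta$ with the pattern. We use the one-step criterion of Ref. [5]. Appendix A shows that, in probability, the attention $a^1(\mathbf x_0)$ tends to one below the load

$$\alpha_1(\lambda,\theta)=\max_{0\le t\le\lambda}\big[t\cos\theta-\zeta_Q(t)\big],\qquad \zeta_Q(t)=\mathbb E\Lambda\big(t(y\cos\theta+z\sin\theta)\big), \tag{5}$$

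and to zero above it. Here $z$ is a standard Gaussian variable. We make no claim about cues that need several steps.

**Theorem 4.** *Fix $\lambda>0$ and $\theta$, and maximize $\alpha_1(\lambda,\theta)$ over symmetric admissible laws.*

*(a) The maximum is attained by some $Q_p$ with $1/2\le p\le1$.*

*(b) If $\cot^2\theta\le3+\sqrt3$, it is attained by the binary law, for every $\lambda$.*

*(c) If $\cot^2\theta>3+2\sqrt3$, the binary law is not optimal for small $\lambda$.*

Part (a) reduces the whole trade-off between capacity and one-step basin size to a one-parameter family. Parts (b) and (c) show that sparsity pays only for accurate cues. The angle beyond which binary patterns are optimal at every $\lambda$ lies between $21.4^\circ$ and $24.7^\circ$. The proof is in Appendix D.

## V. Ensembles without sign symmetry

Saturation does not depend on symmetry, although the height of the ceiling does.

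**Theorem 5.** *The supremum of $\alpha_1(\lambda)$ over $\lambda$ and over admissible laws supported on $[0,\infty)$ is $1/e$. Over $\lambda$ and all admissible laws, it lies between $\log(1+e^{1/e})$ and $\log2+1/e$.*

The value $1/e$ is approached by on–off patterns with a fraction $1/e$ of active neurons. The lower bound in the general case comes from a biased three-valued law whose values have very different magnitudes (Appendix E). The ceilings are collected below.

| Patterns | Supremum of $\alpha_1$ |
|---|---|
| Best nonnegative i.i.d. | $1/e\approx0.368$ |
| Gaussian [5] | $1/2$ |
| Binary | $\log2\approx0.693$ |
| Best symmetric i.i.d. | $2/e\approx0.736$ |
| Best i.i.d. | between $0.893$ and $1.062$ |
| Spherical [5] | $\infty$ |

Very little dependence is needed to escape these bounds. Group the neurons in independent pairs, each uniform on the circle of radius $\sqrt2$. The first-moment bound of Appendix A.1 and the argument of Appendix A.2 then give $\alpha_1\ge\lambda-\frac12\log I_0(2\lambda)\sim\frac14\log\lambda$, where $I_0$ is the modified Bessel function.

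## VI. Conclusions

The saturation found in Ref. [5] for Gaussian patterns is shared by all admissible factorized ensembles. Among symmetric ones, the best law has at most three values at every interaction strength. It is ternary for a typical pattern, and binary for all patterns or for very noisy cues.

Two constants remain undetermined: the ceiling without symmetry, and the exact angle in Theorem 4. We also do not know whether Theorem 2 survives when symmetry is weakened to zero mean.

## Appendix A: The noise function

Admissibility and convexity give $|\Lambda(u)|\le C(1+u^2)$ and $|\Lambda'(u)|\le C(1+|u|)$. An exponential Markov inequality and a union bound give $\max_\mu\|\boldsymbol\xi^\mu\|\le C\sqrt N$ w.h.p., for a suitable constant $C$. On this event $\Phi$ is $C/\sqrt N$-Lipschitz.

We say that a sequence of vectors has *type* $\nu$ if the empirical law of their components converges to $\nu$ in the Wasserstein distance $W_2$. Empirical averages of continuous functions of at most quadratic growth then converge.

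### 1. The free energy

**Lemma A1.** *Let $\mathbf x$ be deterministic of type $\nu$, and set $\zeta(t)=\int\Lambda(tx)\,d\nu(x)$. For $\alpha>0$, in probability,*

$$\Phi(\mathbf x)\to\phi=\min_{0<t\le\lambda}\frac{\alpha+\zeta(t)}t .$$

*Proof.* The function $\zeta$ is convex and $C^1$, and $N^{-1}\log\mathbb Ee^{t\mathbf x\cdot\boldsymbol\xi^2}\to\zeta(t)$ for all real $t$. For $0<t\le\lambda$ we have $e^{tN\Phi}\le\sum_{\mu\ge2}e^{t\mathbf x\cdot\boldsymbol\xi^\mu}$. Markov's inequality gives the upper bound.

For the lower bound, let $I(t)=t\zeta'(t)-\zeta(t)$. This function is continuous and nondecreasing on $t\ge0$, with $I(0)=0$. Under the law tilted by $e^{t\mathbf x\cdot\boldsymbol\xi}$, the overlap $\mathbf x\cdot\boldsymbol\xi/N$ concentrates at $\zeta'(t)$, because $\zeta$ is differentiable. The number of patterns with overlap within $\epsilon$ of $\zeta'(t)$ is therefore binomial, with mean at least $e^{N(\alpha-I(t)-t\epsilon-o(1))}$. If $I(t)<\alpha$ and $\epsilon$ is small, this number is w.h.p. at least half its mean. Hence

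$$\lambda\Phi\ge\alpha-I(t)+\lambda\zeta'(t)-o(1)$$

in probability. Let $t$ increase to $t_0=\sup\{t\le\lambda:I(t)<\alpha\}$. Either $t_0=\lambda$ or $I(t_0)=\alpha$. In both cases the right side tends to $\lambda(\alpha+\zeta(t_0))/t_0\ge\lambda\phi$. ∎

### 2. Retrieval

Condition on $\boldsymbol\xi^1$ and $\mathbf z$, and apply the lemma to the cue $\mathbf x_0$. The signal tends to $\cos\theta$. We have $\phi<\cos\theta$ below the load (5), and $\phi>\cos\theta$ above it. This proves the claim about $a^1(\mathbf x_0)$ in Sec. IV.

Now take $\theta=0$ and a load below (2). By the Lipschitz bound there are $\delta,\kappa>0$ such that, w.h.p., $\mathbf x\cdot\boldsymbol\xi^1/N-\Phi(\mathbf x)\ge\kappa$ throughout the ball $\|\mathbf x-\boldsymbol\xi^1\|\le\delta\sqrt N$. On this ball,

$$\|T(\mathbf x)-\boldsymbol\xi^1\|\le2C\sqrt N e^{-\lambda\kappa N}.$$

This proves the first half of Proposition 1.

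### 3. Loss of retrieval

The second half is the case $\nu=Q$ of the following lemma. Write

$$g_t(x)=tx^2-\Lambda(tx).$$

**Lemma A2.** *Let $\boldsymbol\xi^1=\mathbf w$ be deterministic, of a type $\nu$ with the same support as $Q$. Suppose that $\alpha>\max_{0\le t\le\lambda}\int g_t\,d\nu$. There is $\delta>0$, depending only on $Q,\nu,\alpha,\lambda$, such that w.h.p. no trajectory remains in the ball $\|\mathbf x-\mathbf w\|\le\delta\sqrt N$.*

*Proof.* The hypothesis says that $\phi>m:=\int x^2d\nu$. Let $t_*$ be a minimizer in Lemma A1, and put $d(x)=\Lambda'(t_*x)-x$. This continuous function does not vanish identically on the support. If $t_*=\lambda$, this is admissibility. If $t_*<\lambda$, stationarity gives $\int x\,d(x)\,d\nu=\zeta'(t_*)-m=\phi-m>0$.

Let $v(x)$ be $-d(x)$ clipped to $[-1,1]$. Then $\int v(x)d(x)\,d\nu=-\kappa<0$. Let $\mathbf v$ have components $v(w_i)$, and set

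$$\Psi(\mathbf x)=\frac1{\lambda N}\log\sum_{\mu\ge1}e^{\lambda\mathbf x\cdot\boldsymbol\xi^\mu}=\max\big(\mathbf x\cdot\mathbf w/N,\ \Phi(\mathbf x)\big)+O(1/N).$$

This function is convex, $N\nabla\Psi=T$, and $\Psi(\mathbf w)\to\phi$. For small $s>0$ the noise still dominates at $\mathbf w+s\mathbf v$. By Lemma A1, the limit of $\Psi(\mathbf w+s\mathbf v)$ is at most

$$\frac1{t_*}\Big[\alpha+\int\Lambda\big(t_*(x+sv)\big)d\nu\Big]=\phi+s\Big(\int xv\,d\nu-\kappa\Big)+o(s).$$

Fix $s$ so that, w.h.p., $\Psi(\mathbf w+s\mathbf v)-\Psi(\mathbf w)\le s(\mathbf w\cdot\mathbf v/N-3\kappa/4)$. For $\mathbf x$ in the ball, convexity and the Lipschitz bound give

$$s\,\frac{\mathbf v\cdot T(\mathbf x)}N\le\Psi(\mathbf x+s\mathbf v)-\Psi(\mathbf x)\le s\Big(\frac{\mathbf v\cdot\mathbf x}N+\delta-\frac{3\kappa}4\Big)+2C\delta .$$

For small $\delta$, the quantity $\mathbf v\cdot\mathbf x$ therefore drops by at least $\kappa N/2$ at every step taken in the ball. It is bounded there, so the trajectory must leave. ∎

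## Appendix B: Ternary patterns

### 1. A two-point rule

Let $\mathcal C$ be the set of functions $f$ on $[0,\infty)$ for which $s\mapsto[f(\sqrt s)-f(0)]/s$ is convex on $s>0$. It is closed under positive mixtures, dilations and the addition of constants.

Let $w\ge0$ be a nonzero random variable with finite fourth moment. Put $a^2=\mathbb Ew^4/\mathbb Ew^2$ and $p=(\mathbb Ew^2)^2/\mathbb Ew^4$. Then

$$\mathbb Ef(w)\ge(1-p)f(0)+pf(a)\qquad\text{for } f\in\mathcal C. \tag{B1}$$

This is Jensen's inequality under the law reweighted by $w^2$, for which $w^2$ has mean $a^2$.

We use three members of $\mathcal C$.

- The function $\cosh w$ belongs by its power series. Its convexity is strict, so equality in (B1) forces $w\in\{0,a\}$.
- The function $1-e^{-rw^2}$ belongs for $r\ge0$, because $(1-e^{-rs})/s=\int_0^re^{-us}du$.
- The function $e^w$ belongs. By the power series, the second derivative of $(e^{\sqrt s}-1)/s$ is at least $s^{-5/2}(\frac34-\frac s{24}+\frac{s^2}{160})$, which is positive.

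### 2. The ternary generating function

Write $k=1/p$, $M(u)=1-p+p\cosh(\sqrt k\,u)$ and $\Lambda_p=\log M$.

For $p\ge1/2$ all zeros of $M$ are purely imaginary, because $(1-p)/p\le1$. Hadamard's theorem gives $M(u)=\prod_j(1+u^2/\omega_j^2)$ with $\omega_j$ real. Since

$$\log(1+u^2/\omega^2)=\int_0^\infty(1-e^{-ru^2/2})\,e^{-r\omega^2/2}\,\frac{dr}r,$$

there is a positive measure $\varrho_p$ such that

$$\Lambda_p(u)=\int(1-e^{-ru^2/2})\,\varrho_p(dr),\qquad p\ge1/2. \tag{B2}$$

A Gaussian integral then gives

$$\mathbb E\Lambda_p(m+\sqrt v\,z)=\int\Big[1-\frac{e^{-rm^2/(2(1+rv))}}{\sqrt{1+rv}}\Big]\varrho_p(dr). \tag{B3}$$

As a function of $m$, this belongs to $\mathcal C$ for every $v\ge0$.

Next we compare $\Lambda_p$ with $\ell_\beta(u)=\beta^{-1}\log\cosh(\sqrt\beta\,u)$. We claim that, for $u\neq0$,

$$\Lambda_p\ge\ell_p\quad\text{if } p\le\tfrac12,\qquad\qquad \ell_{(3-k)/2}\le\Lambda_p<\ell_p\quad\text{if }\tfrac12<p<1. \tag{B4}$$

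Put $\psi=\Lambda_p'$ and $\chi=1-1/M$, so that $0<\chi<1$ for $u>0$. Direct differentiation gives $\psi^2=2\chi+(k-2)\chi^2$ and $\psi'=1+(k-1)\chi-\psi^2$. Hence $G_\beta:=\psi'-1+\beta\psi^2$ satisfies

$$G_p=\frac{(k-1)(k-2)}k\,\chi(1-\chi),\qquad G_{(3-k)/2}=\frac{(k-1)(2-k)}2\,\chi^2 .$$

Because $\ell_\beta''=1-\beta(\ell_\beta')^2$, the difference $d=\psi-\ell_\beta'$ solves

$$d'+\beta(\psi+\ell_\beta')\,d=G_\beta,\qquad d(0)=0 .$$

In each case $d$ therefore has the sign of $G_\beta$ on $u>0$. Integrating proves (B4).

### 3. Reduction to ternary laws

**Lemma B1.** *Let $Q$ be symmetric with $\mathbb Ey^2=1$ and $\mathbb Ey^4=1/p$. For all $t\ge0$ and all $\theta$, we have $\zeta_Q(t)\ge\zeta_{Q_p}(t)$ if $p\ge1/2$, and $\zeta_Q(t)\ge\zeta_{Q_1}(t)$ if $p\le1/2$.*

*Proof.* Put $m=t\cos\theta$ and $v=t^2\sin^2\theta$. By symmetry, $e^{\Lambda(u)}=\mathbb E\cosh(u|y|)$. So (B1) gives $\Lambda\ge\Lambda_p$ everywhere.

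If $p\ge1/2$, apply (B1) a second time, to the function (B3). This yields

$$\zeta_Q(t)\ge\mathbb E\Lambda_p(my+\sqrt v\,z)\ge\zeta_{Q_p}(t).$$

If $p\le1/2$, use $\Lambda\ge\Lambda_p\ge\ell_p$. Let $H(m,v)=\mathbb E\log\cosh(m+\sqrt v\,z)$, which is (B3) for the binary law. Then (B1) gives

$$\zeta_Q(t)\ge\frac1p\,\mathbb EH(\sqrt p\,my,\,pv)\ge\frac1pH(0,pv)+\big[H(m,pv)-H(0,pv)\big].$$

Formula (B3) shows two things. First, $H(0,v)$ is concave in $v$ and vanishes at $v=0$, so $H(0,pv)/p\ge H(0,v)$. Second, $H(m,v)-H(0,v)$ is nonincreasing in $v$. The right side is therefore at least $H(m,v)=\zeta_{Q_1}(t)$. ∎

### 4. Proof of Theorem 2

At $\theta=0$ we have

$$t-\zeta_{Q_p}(t)=-p\log\Big[\frac p2\big(1+e^{-2t/p}\big)+(1-p)e^{-t/p}\Big].$$

This increases strictly in $t$ towards $p\log(2/p)\le2/e$, and the convergence is uniform on $1/2\le p\le1$. Together with Lemma B1, this gives both inequalities of the theorem and the limits as $\lambda\to\infty$.

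At $p=1/2$ and $p=1$ the expression equals $\alpha_{\rm bin}(t)$. For $1/2<p<1$, (B4) gives

$$\zeta_{Q_p}(t)=p\Lambda_p(t/\sqrt p)<p\,\ell_p(t/\sqrt p)=\log\cosh t .$$

So the maximizers are interior, and an optimal law has kurtosis below 2. If such a law is not ternary, then $\Lambda>\Lambda_p$ away from zero. The first inequality in the proof of Lemma B1 is then strict for $t>0$, so the law is not optimal.

Finally, a cumulant expansion gives, for any $\theta$ and uniformly in $1/2\le p\le1$,

$$\zeta_{Q_p}(t)=\frac{t^2}2+\frac{t^4}{24}\,\kappa_4\big(3+\kappa_4\cos^4\theta\big)+O(t^6),\qquad\kappa_4=\frac1p-3. \tag{B5}$$

At $\theta=0$ the quartic coefficient is smallest at $\kappa_4=-3/2$, that is, at $p=2/3$. ∎

## Appendix C: All-pattern retrieval

### 1. Proof of Eq. (4)

Put $X=t(y^2-y'^2)/2$, $Y=tyy'$ and $Z=t(y^2+y'^2)/2$, so that $X^2+Y^2=Z^2$. Averaging over the sign of $y'$ and over the exchange of $y$ and $y'$ gives

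$$\mathbb Ee^{t(yy'-y^2)}=\mathbb E\big[e^{-Z}\cosh X\cosh Y\big].$$

The product formula for $\cosh$ shows that $\cosh X\cosh Y\ge\cosh Z$. Hence

$$\mathbb Ee^{t(yy'-y^2)}\ge\tfrac12\Big[1+\big(\mathbb Ee^{-ty^2}\big)^2\Big]\ge\tfrac12\big(1+e^{-2t}\big).$$

The last step is Jensen's inequality, which is strict unless $y^2=1$ almost surely. ∎

### 2. Non-binary patterns

Let $Q$ be symmetric, admissible and not binary. We construct a type that occurs among the stored patterns but is not retrieved.

Let $\mathcal K$ be the set of laws $\nu$ with relative entropy $\mathrm{KL}(\nu\|Q)<\alpha_{\rm bin}(\lambda)$ that dominate some positive multiple of $Q$. This set is convex, and its members have the same support as $Q$. They have finite second moment, since

$$\gamma\int x^2d\nu\le\mathrm{KL}(\nu\|Q)+\log\mathbb Ee^{\gamma y^2}.$$

*Step 1: for each $t\in[0,\lambda]$, some $\nu\in\mathcal K$ has $\int g_t\,d\nu<\alpha_{\rm bin}(\lambda)$.*

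For $t=0$ take $\nu=Q$. For $t>0$ put $b=\alpha_{\rm bin}(t)\le\alpha_{\rm bin}(\lambda)$ and $m_0=\mathbb Eg_t(y)$. If $m_0<b$, again take $\nu=Q$. Suppose then that $m_0\ge b$.

We have $m_0\le\min(t,2/e)$, by $\Lambda\ge0$ and Appendix B. Moreover $2b>t$ for $t\le1$, and $2b>1$ for $t\ge1$. Hence $m_0<2b$.

The strict form of Eq. (4) reads $\mathbb Ee^{-g_t(y)}>e^{-b}$. Let $\nu_1\propto e^{-g_t}\mathbf 1_{[-L,L]}\,Q$ and $m_1=\int g_t\,d\nu_1$. For large $L$,

$$\mathrm{KL}(\nu_1\|Q)+m_1=-\log\mathbb E\big[e^{-g_t(y)};\,|y|\le L\big]<b .$$

Choose $b'\in(m_1,b)$ with $m_0-b'<b$. Set $\nu=(1-q)Q+q\nu_1$, where $q=(m_0-b')/(m_0-m_1)\in(0,1)$. Then $\int g_t\,d\nu=b'<b$, and convexity gives

$$\mathrm{KL}(\nu\|Q)\le q(b-m_1)\le q(m_0-m_1)=m_0-b'<b .$$

*Step 2: one type works for all $t$.*

We use Fan's minimax theorem [18] in the following form. If a real function is affine in $\nu$ on a convex set, and concave and continuous in $t$ on a compact interval, then $\inf_\nu\max_t=\max_t\inf_\nu$. Applied to $\int g_t\,d\nu$, it yields a single $\nu\in\mathcal K$ with

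$$\alpha':=\max\Big\{\mathrm{KL}(\nu\|Q),\ \max_{0\le t\le\lambda}\int g_t\,d\nu\Big\}<\alpha_{\rm bin}(\lambda).$$

*Step 3: retrieval of all patterns fails for $\alpha>\alpha'$.*

Let $S_N$ be the set of vectors whose empirical law is within $W_2$-distance $\epsilon_N$ of $\nu$. We let $\epsilon_N\to0$ slowly enough that $\nu^{\otimes N}(S_N)\to1$. A change of measure and the law of large numbers give

$$Q^{\otimes N}(S_N)\ge e^{-N(\mathrm{KL}(\nu\|Q)+o(1))}.$$

The number of stored patterns in $S_N$ is thus binomial with a diverging mean $\bar n$, and it exceeds $\bar n/2$ w.h.p.

Lemma A2 holds along every sequence $\mathbf w\in S_N$ with the same $\delta$, so it holds uniformly on $S_N$. The expected number of stored patterns in $S_N$ that are $\delta/2$-retrieved is therefore $o(\bar n)$. By Markov's inequality, w.h.p. some pattern is not $\delta/2$-retrieved. Hence $\alpha_c\le\alpha'<\alpha_{\rm bin}(\lambda)$.

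### 3. Binary patterns

Proposition 1 gives $\alpha_c\le\alpha_1=\alpha_{\rm bin}$. Conversely, fix $\alpha<\alpha_{\rm bin}(\lambda)<\log2$ and $\epsilon>0$.

A binomial variable exceeds $L$ with probability at most $2^{-L}$ when $L$ is at least six times its mean. So w.h.p. every pattern has, for every $j$, at most $N^2+6P\binom Nj2^{-N}$ other patterns at Hamming distance $j$. Summing with weights $e^{-2\lambda j}$ gives, for all $\mu$ and all $r>0$,

$$\sum_{\mu':\ \|\boldsymbol\xi^{\mu'}-\boldsymbol\xi^\mu\|>r\sqrt N}e^{\lambda(\boldsymbol\xi^\mu\cdot\boldsymbol\xi^{\mu'}-N)}\le N^3e^{-\lambda r^2N/2}+6Pe^{-N\alpha_{\rm bin}}. \tag{C1}$$

Choose $0<r_0<\min(\epsilon,1)$ so small that $4\lambda r_0<\alpha_{\rm bin}-\alpha$, and that two patterns lie within distance $r_0\sqrt N$ with probability at most $e^{-(\alpha+\kappa)N}$ for some $\kappa>0$. Fix an integer $J>\alpha/\kappa$. By a union bound, w.h.p. no pattern has $J$ others that close.

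Define $r_{i+1}=r_i^2/10$. For each $\mu$ there is then an index $i<J$ such that no pattern has its distance from $\boldsymbol\xi^\mu$ in $(r_{i+1}\sqrt N,\,r_i\sqrt N]$.

Let $\|\mathbf x-\boldsymbol\xi^\mu\|\le2r_{i+1}\sqrt N$. Moving from $\boldsymbol\xi^\mu$ to $\mathbf x$ multiplies each ratio $a^{\mu'}/a^\mu$ by at most $e^{4\lambda r_{i+1}N}$. By (C1) with $r=r_i$, the total attention on patterns beyond the empty shell remains exponentially small. Therefore

$$\|T(\mathbf x)-\boldsymbol\xi^\mu\|\le(r_{i+1}+o(1))\sqrt N ,$$

uniformly in $\mu$. The ball is invariant, so every pattern is $\epsilon$-retrieved. This completes the proof of Theorem 3. ∎

## Appendix D: Attraction basins

Part (a) of Theorem 4 follows from Lemma B1 and continuity in $p$.

For part (c), note that $\cot^2\theta>3+2\sqrt3$ is equivalent to $\cos^4\theta>3/4$. For small $\lambda$ the maximum in Eq. (5) is at $t=\lambda$. The quartic coefficient in (B5) is smallest at $\kappa_4=-3/(2\cos^4\theta)\in(-2,-3/2]$, whereas the binary law has $\kappa_4=-2$. This proves (c).

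For part (b), Lemma B1 leaves only $Q_p$ with $1<k=1/p<2$. We show that $\zeta_{Q_p}\ge\zeta_{Q_1}$. Write $c=\cos\theta$, $\sigma=\sin\theta$ and $\beta=(3-k)/2$. Define

$$W_p(s)=\mathbb E\big[x^2e^{-sx^2/2}\big],\qquad x=cy+\sigma z,\quad y\sim Q_p .$$

Using $\Lambda_p\ge\ell_\beta$ from (B4), and the representation (B2) of $\log\cosh$, we get

$$\zeta_{Q_p}(t)-\zeta_{Q_1}(t)\ge\frac12\int\varrho_1(dr)\int_0^{rt^2}\big[W_p(\beta s)-W_1(s)\big]\,ds .$$

It suffices to show that $W_p(\beta s)\ge W_1(s)$ for all $s\ge0$. Put

$$D=1+s\sigma^2,\qquad\tilde D=1+\beta s\sigma^2,\qquad h=\frac{sc^2}{2D},\qquad\tilde h=\frac{\beta sc^2}{2\tilde D}.$$

Integrating over $z$, and using $\mathbb Ee^{-\tilde hy^2}\ge e^{-\tilde h}$, gives

$$W_1(s)=D^{-5/2}(\sigma^2D+c^2)e^{-h},\qquad W_p(\beta s)\ge\sigma^2\tilde D^{-3/2}e^{-\tilde h}+c^2\tilde D^{-5/2}e^{-k\tilde h}.$$

Consequently

$$\frac{W_p(\beta s)}{W_1(s)}\ge\frac{\sigma^2De^{\Delta_1}+c^2e^{\Delta_2}}{\sigma^2D+c^2},\qquad \Delta_1=\tfrac32\log\frac D{\tilde D}+h-\tilde h,\quad \Delta_2=\tfrac52\log\frac D{\tilde D}+h-k\tilde h .$$

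With $\eta=s(k-1)/(4D)$, we have

$$\log\frac D{\tilde D}\ge1-\frac{\tilde D}D=2\eta\sigma^2,\qquad h-\tilde h=\frac{\eta c^2}{\tilde D}\ge\frac{\eta c^2}D,\qquad(k-1)\tilde h=2\eta c^2\,\frac{\beta D}{\tilde D}\le2\eta c^2 .$$

These bounds and the arithmetic–geometric mean inequality yield

$$\sigma^2D\Delta_1+c^2\Delta_2\ge\eta\Big[3\sigma^4D+\frac{c^4}D+6\sigma^2c^2-2c^4\Big]\ge2\eta c^2\big[(3+\sqrt3)\sigma^2-c^2\big].$$

The last expression is nonnegative when $\cot^2\theta\le3+\sqrt3$. Since $e^\Delta\ge1+\Delta$, the ratio is at least one. ∎

## Appendix E: Patterns without sign symmetry

For a sub-Gaussian random variable $w$ with an independent copy $w'$, set

$$F(w)=\mathbb E\big[w^2-\log\mathbb E_{w'}e^{ww'}\big].$$

Equation (2) reads $\alpha_1=\max_{0\le t\le\lambda}F(\sqrt t\,y)$. Conversely, every bounded non-constant $w$ has the form $\sqrt\lambda\,y$ with $y$ admissible. It therefore suffices to study $F$.

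### 1. Nonnegative components

We show that $F(w)\le1/e$ for $w\ge0$. The case $w=0$ is trivial, so let $a$ and $p$ be as in (B1). Since the exponential belongs to $\mathcal C$, we have $\mathbb Ee^{xw'}\ge1-p+pe^{ax}$ for $x\ge0$.

Suppose that $h\in\mathcal C$ satisfies $h(0)=0$ and, for all $u\ge0$,

$$e^{h(u)}\le1-p+pe^u,\qquad p\,[u-h(u)]\le1/e. \tag{E1}$$

A second use of (B1) then gives

$$F(w)\le pa^2-\mathbb Eh(aw)\le p\,[a^2-h(a^2)]\le1/e .$$

It remains to find $h$. In each of the following cases, $h\in\mathcal C$ by (B2).

- For $1/4\le p\le1/2$, take $h(u)=\log(1-2p+2p\cosh u)$. Then $pe^u\le e^{h(u)}\le1-p+pe^u$. This gives (E1), because $p\log(1/p)\le1/e$.

- For $p<1/4$, take $h(u)=(2p)^{-1}\log\cosh(2pu)$. Then $p[u-h(u)]\le\frac12\log2<1/e$. By (B4) applied with $2p$ in place of $p$, we have $e^{h(u)}\le1-2p+2p\cosh u\le1-p+pe^u$.

- For $p>1/2$, take the same $h$ as in the previous case. Bernoulli's inequality and $1/(4p)\ge1-p$ give

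$$e^{h(u)-u}=\Big(1-\frac{1-e^{-4pu}}2\Big)^{1/(2p)}\le1-\frac{1-e^{-u}}{4p}\le p+(1-p)e^{-u}.$$

The bound is sharp. If $w=L$ with probability $1/e$ and $w=0$ otherwise, then $F(w)\to1/e$ as $L\to\infty$.

### 2. Arbitrary components

Let $q=\Pr(w<0)$ and $S(q)=-q\log q-(1-q)\log(1-q)$. In the inner expectation defining $F$, keep only those $w'$ that have the same sign as $w$, counting zero as positive. Apply the previous bound to each of the two conditional laws of $|w|$. This gives

$$F(w)\le S(q)+1/e\le\log2+1/e .$$

For the lower bound, let $w$ take the values $L^3$, $-L^{-2}$ and $-L$ with probabilities $1-q$, $q(1-1/e)$ and $q/e$. As $L\to\infty$, the quantity $\mathbb E_{w'}e^{w(w'-w)}$ tends to $1-q$, $q$ and $q/e$ at these three values respectively. Hence

$$F(w)\to S(q)+q/e .$$

The maximum over $q$ is $\log(1+e^{1/e})$. This proves Theorem 5. ∎
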